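# Fault-Tolerant Multi-Agent Optimization: Lower Bounds for Learning the Weights

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Byzantine multi-agent optimization, as formulated by Su and Vaidya, $n$ agents hold convex cost functions and up to $f$ agents are faulty. The non-faulty agents must agree on a minimizer of some convex combination of their own costs. The weights of this combination need only exist. This paper asks how closely the agents can identify them when the argument lies in $\mathbb R^d$. We require the agents to output, along with the minimizer, a list of weight vectors of which at least one is correct. We consider deterministic algorithms in synchronous complete networks, with $d\ge2$ and the optimal number $n=(d+1)f+1$ of agents.

At least $f+1$ entries are always needed, and this many suffice for scalar arguments and for vector consensus. We show that if $f+1$ is not a prime power and $d$ is sufficiently large, then $2(f+1)-q$ entries are needed. Here $q$ is an explicit divisor of $f+1$, equal to 1 or a prime power. The bound is $(2-o(1))f$ for almost all $f$. Whenever the bound is itself a prime power, we attain it in every dimension by an algorithm that broadcasts the cost functions. This determines the optimal dimension-independent length for all $f\le18$ and infinitely many other $f$. For example, five faults require nine entries, whereas six faults require only seven.

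**Keywords:** Distributed optimization; Byzantine faults; lower bounds; Tverberg-type theorems

## 1. INTRODUCTION

Suppose that each of $n$ agents has a convex cost function $h_i$, and that up to $f$ agents may be Byzantine faulty. Let $\mathcal N$ be the unknown set of non-faulty agents. The average of their costs cannot be minimized in general. Su and Vaidya [15] therefore ask for a common output $x_o$ satisfying

$$x_o\in\operatorname*{argmin}_x\sum_i\alpha_ih_i(x)\quad\text{for some probability vector }\alpha\text{ supported on }\mathcal N.\tag{1}$$

For scalar $x$ and $n>3f$, their iterative algorithm achieves this in the limit, with at least $|\mathcal N|-f$ weights of size at least $\frac1{2(|\mathcal N|-f)}$.

They point out two limitations. The agents are not required to learn $\alpha$, and the method does not handle vector arguments. We study how far the two can be removed together. The weights matter because they say whose costs the output represents. They also let anyone check the output by evaluating gradients at a single point.

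The agents cannot name one correct vector, since any agent in its support might be faulty. We therefore allow a list.

**Definition 1 (optimization with a list of length $\ell$).** *All non-faulty agents must output the same point $x_o$ and the same probability vectors $\alpha^1,\dots,\alpha^\ell$. At least one $\alpha^j$ must be supported on $\mathcal N$ and satisfy (1).*

In $\mathbb R^d$, problem (1) contains Byzantine vector consensus, which corresponds to the costs $\frac12\|x-u_i\|^2$. It therefore requires $n>(d+1)f$ [18]. Let $\ell^*(f)$ be the least length that is achievable with $n=(d+1)f+1$ agents for every $d\ge2$.

Clearly $\ell^*(f)\ge f+1$, and two special cases suggest equality. For vector consensus, Tverberg's theorem [17] supplies $f+1$ weight vectors with disjoint supports. For scalar arguments, one can output the median of $2f+1$ local minimizers, and list the median agent together with $f$ pairs of agents lying on opposite sides of it.

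For general convex costs the answer is different, and depends on the arithmetic of $f+1$. Our contributions are as follows.

- We prove a lower bound on the list length in high dimension, which is $(2-o(1))f$ for almost all $f$. It allows arbitrary overlaps among the supports, and unlimited communication and computation. The hard instances are small perturbations of vector consensus.
- We give a matching algorithm whenever the lower bound is a prime power. In particular, we obtain the following exact values.

| $f$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 16 | 17 | 18 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\ell^*(f)$ | 2 | 3 | 4 | 5 | **9** | 7 | 8 | 9 | **19** | 11 | **23** | 13 | **27** | **25** | 16 | 17 | **27** | 19 |

**Organization.** Section 2 gives the model, and Section 3 reviews related work. Section 4 states the results. The lower bound is proved in Section 5 and the upper bound in Section 6. Section 7 lists open problems.

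## 2. SYSTEM MODEL, ASSUMPTIONS AND NOTATIONS

The agents $[n]=\{1,\dots,n\}$ form a synchronous complete network, with $n>3f$ and $f\ge1$. Algorithms are deterministic. As in [14], a message may describe an entire cost function.

Each agent holds an *admissible* function $h_i:\mathbb R^d\to\mathbb R$. This means that $h_i$ is convex and differentiable, its gradient is bounded and Lipschitz, and its set of minimizers is non-empty and compact. These are the assumptions of [15], read in $\mathbb R^d$. Quadratic costs are made admissible by continuing them with linear growth outside a large ball.

Throughout, $r=f+1$. We write $\Delta_n$ for the set of probability vectors on $[n]$, and $h_\alpha=\sum_i\alpha_ih_i$.

**Definition 2.** *A list of vectors in $\Delta_n$ is **robust** if, for every set of at most $f$ agents, some entry vanishes on that set.*

Entries may repeat. The robust lists of a given length form a compact set.

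**Lemma 1.** *Length $\ell$ is achievable if and only if, for all admissible $h_1,\dots,h_n$, there is a robust list $\alpha^1,\dots,\alpha^\ell$ such that the functions $h_{\alpha^j}$ have a common minimizer.*

*Proof.* Suppose that the condition holds. Each agent sends its cost by Byzantine broadcast [8], and inadmissible messages are replaced by a default cost. All non-faulty agents then choose a robust list and a common minimizer by the same rule. Some entry avoids the faulty agents, so the output is correct.

Conversely, run a correct algorithm without faults. Any set of at most $f$ agents could have been faulty while behaving exactly as in this execution. Hence the entries $\alpha^j$ for which $x_o$ minimizes $h_{\alpha^j}$ form a robust list. Repeat entries to restore the length $\ell$. ∎

## 3. RELATED WORK

Problem (1) was introduced in [14, 15], and the broadcast reduction in Lemma 1 follows [14]. Later algorithms for vector arguments guarantee convergence to a region around the true minimizer [7], or assume redundancy among the costs [19]. Vaidya and Garg [18] used Tverberg's theorem for vector consensus. We are not aware of earlier work on Definition 1.

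The closest results are topological. The topological Tverberg theorem [2, 11] says that, when $r$ is a prime power, every continuous map $\Delta_{(d+1)f+1}\to\mathbb R^d$ takes the same value at $r$ vectors with disjoint supports. Karasev [6, Section 4] describes how to derive a central point theorem from it by replicating vertices. That argument yields a robust list whose length is any prime congruent to 1 modulo $f$, and it works equally for prime powers. The case $a=0$ of our Theorem 2, including the non-bold entries of the table, is thus a consequence of known results. The argument gives lengths 11, 29 and 103 for $f=5,14,17$. We improve these to the optimal values 9, 25 and 27.

When $r$ is not a prime power, the topological Tverberg statement fails in high dimension [11, 10, 3, 1]. In our terms, these counterexamples exclude length $f+1$, and they do so for general continuous maps. Our lower bound must also exclude longer lists, whose supports overlap, and it must use maps that arise from convex costs. The second requirement is a real restriction: for hyperplane arrangements, Schnider and Soberón [12] prove a Tverberg theorem for every $r$. Other conclusions that survive the deletion of vertices are studied in [13].

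We borrow several ideas. Lemma 3 adapts the degree-zero argument of Avvakumov, Karasev and Skopenkov [1] to general representations. The role of Sylow subgroups goes back to Özaydin [11]. The helper agents of Section 5.3 are arranged as in Sierksma's classical configuration of repeated simplex vertices. Describing an unordered tuple by maxima of linear functions is known as max filtering [5]. The join in Lemma 6 follows [3].

## 4. BOUNDS ON THE LIST LENGTH

If $r$ is a prime power, put $\Lambda(f)=r$. Otherwise, let $q$ be the largest prime power $p^a$ such that

$$p^a\mid r\qquad\text{and}\qquad 2r/p^a\equiv1\pmod p,$$

with $q=1$ if there is none, and put

$$\Lambda(f)=2r-q.$$

**Theorem 1.** *For every $f\ge1$ there is a $d_0$ with the following property. If $d\ge d_0$ and*

$$3f<n\le(d+1)f+\left\lfloor\frac{d+1}{d_0+1}\right\rfloor,$$

*then no deterministic algorithm achieves a list length below $\Lambda(f)$ for all admissible costs on $\mathbb R^d$.*

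**Theorem 2.** *Let $p$ be a prime, and let $a\ge0$ and $b,k\ge1$ be integers such that*

$$f+1=p^a(k+1)\qquad\text{and}\qquad k\mid p^b-1.$$

*Then length $p^{a+b}$ is achievable for all $d\ge2$ and $n>(d+1)f$.*

**Corollary 1.** *For every $f$ we have $\ell^*(f)\ge\Lambda(f)$. Equality holds whenever $\Lambda(f)$ is a prime power.*

*Proof.* The inequality follows from Theorem 1. If $r=p^b$, apply Theorem 2 with $a=0$ and $k=f$. Otherwise, suppose that $\Lambda(f)=q(2r/q-1)$ is a power of $p$. Then $q=p^a$ and $2r/q-1=p^b$, with $a\ge0$ and $b\ge1$. Apply Theorem 2 with $k=r/q-1=(p^b-1)/2$. ∎

### Interpretation of Theorems 1 and 2

*Size of the bound.* For every odd prime $p$ and every $a\ge1$,

$$f+1=\frac{p^a(p+1)}2\quad\Longrightarrow\quad\ell^*(f)=p^{a+1}.$$

The integers that are a bounded multiple of a prime power have density zero. Hence $\ell^*(f)\ge(2-o(1))f$ on a set of $f$ of density one. By Dirichlet's theorem and Theorem 2 with $a=0$, the value $\ell^*(f)$ is always finite.

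*Quality of the weights.* Theorem 1 places no lower bound on any weight. It therefore applies under every $(\beta,\gamma)$-admissibility requirement of [15].

*Optimization versus consensus.* Vector consensus always admits length $f+1$. Theorem 1 thus separates it from optimization, however much the agents communicate.

## 5. CORRECTNESS OF THEOREM 1

A robust list has at least $r$ entries, so we may assume that $r$ is not a prime power. Fix $\ell=\Lambda(f)-1$. All lists in this section have length $\ell$.

The proof counts agents per coordinate. We first show that the entries of any robust list on $m$ agents can be told apart by $m/(f+1)+O(1)$ linear measurements, provided that the measurements may depend on the convex hull of the list. We then force the output to reveal enough about this convex hull, using exactly $f$ further agents for each further coordinate. The total exceeds the threshold of $f$ agents per coordinate.

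### 5.1 Two Auxiliary Lemmas

The *covering number* of a family of subsets of $V$ is the least number of members whose union is $V$.

**Lemma 2.** *Let $\mathcal H$ be a family of subsets of a finite set $V$, with covering number $r$. Suppose that $\mathcal H$ is invariant under a $p$-group $P$ of permutations of $V$, possibly trivial, and that every member meets every $P$-orbit. Then $|V|\ge\Lambda(f)$.*

**Lemma 3.** *Let a finite group $G$ act orthogonally on a Euclidean space $W$. Suppose that, for every prime $p$, a Sylow $p$-subgroup of $G$ fixes a nonzero vector of $W$. Then every compact Hausdorff space with a free $G$-action has a continuous equivariant map to the unit sphere of $W\oplus W$.*

These lemmas are proved in Appendices A and B.

### 5.2 Separating the Entries of a List

For a robust list $A=(a^1,\dots,a^\ell)$ in $\Delta_m$, let $Q_A$ be its convex hull. These polytopes form a compact space $\mathcal Q_m$ under the Hausdorff metric.

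**Definition 3.** *A **separator of width $c$** is a continuous map $M:\mathcal Q_m\to\mathbb R^{c\times m}$ such that, for every $Q\in\mathcal Q_m$, the linear map $a\mapsto M(Q)a$ is not constant on $Q$.*

**Proposition 1.** *There is a constant $C=C(f)$ such that, for every $k\ge1$, a separator of width $k+C$ exists for $m=rk$.*

To obtain a constant independent of $m$, we describe all lists in one compact space. Let $g_1,\dots,g_t$ be non-negative integrable functions on a measure space. Their *profile* is the finite measure $\mu$ on $\Delta_t$ defined by

$$\int\theta\,d\mu=\int\theta(g_1,\dots,g_t)$$

for all continuous, positively homogeneous $\theta:\mathbb R_{\ge0}^t\to\mathbb R$. We give profiles the weak topology. The profile continuously determines the profile of each subtuple. It also continuously determines $\|\sum_j\xi_jg_j\|_1$, uniformly over bounded $\xi$.

A list $A$ is a tuple of functions on $[m]$ with counting measure. Its profile $\mu_A$ has total mass $\ell$, with atoms at the normalized nonzero *columns* $\omega_s=(a^1_s,\dots,a^\ell_s)$.

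For $m=rk$, divide $[m]$ into $k$ blocks of $r$ agents. Call a list *balanced* if each block has the same total weight in all entries. Let $\mathcal M$ be the closure of the set of profiles of balanced robust lists, taken over all $k$. This is a compact metrizable space.

**Lemma 4.** *Every $\mu\in\mathcal M$ has a neighborhood $\mathcal U$ with the following property. For every $m$, there is a continuous $M:\mathcal Q_m\to\mathbb R^{2\times m}$ such that $M(Q_A)$ is not constant on $Q_A$ whenever $A$ is robust and $\mu_A\in\mathcal U$.*

*Proof.* Let $\Omega$ be the set of non-negative multiples of points in the support of $\mu$.

**Step 1: Covering properties of $\Omega$.** No sum of $f$ elements of $\Omega$ is positive in all coordinates. Otherwise, every list with profile close enough to $\mu$ would have at most $f$ columns with a positive sum. Such a list is not robust, contrary to $\mu\in\mathcal M$.

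On the other hand, the all-ones vector $\mathbf 1$ is a sum of $r$ elements of $\Omega$. Let $\Sigma$ be the set of such sums. It is closed and invariant under non-negative scaling. In a balanced list $A$, the columns of the $i$-th block sum to $c_i\mathbf 1$, where $\sum_ic_i=1$. Hence

$$c_i\operatorname{dist}(\mathbf 1,\Sigma)\le\sum_{s\in\text{block }i}\operatorname{dist}(\omega_s,\Omega).$$

Summing over the blocks gives $\operatorname{dist}(\mathbf 1,\Sigma)\le\int\operatorname{dist}(\cdot,\Omega)\,d\mu_A$. The right side tends to zero as $\mu_A\to\mu$. Thus $\mathbf 1\in\Sigma$.

**Step 2: The symmetry group.** Let $w_1,\dots,w_\ell\in L^1(\mu)$ be the coordinate functions. Their profile is $\mu$. Choose $V\subseteq[\ell]$ so that $w_V=(w_v)_{v\in V}$ lists each vertex of their convex hull exactly once. Let $G$ be the group of permutations of $V$ that preserve the profile of $w_V$.

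On the support of $\mu$, each $w_j$ is a fixed convex combination of the $w_v$. Thus a nonzero element of $\Omega$ has a nonzero restriction to $V$. The set $\Omega_V$ of restrictions is the cone over the support of the profile of $w_V$, and so it is $G$-invariant. Also, a sum of elements of $\Omega$ that is positive on $V$ is positive on all of $[\ell]$. By Step 1, the supports of the nonzero elements of $\Omega_V$ form a $G$-invariant family $\mathcal H$ with covering number exactly $r$.

Project $\Omega_V$ orthogonally onto the sum-zero subspace of $\mathbb R^V$, and let $W$ be the span of the image. Suppose that a Sylow subgroup $P$ of $G$ fixes no nonzero vector of $W$. Then the $P$-average of each nonzero element of $\Omega_V$ is a positive constant vector. Every member of $\mathcal H$ therefore meets every $P$-orbit. Lemma 2 gives $|V|\ge\Lambda(f)>\ell$, which is impossible. Hence $G$ and $W$ satisfy the hypothesis of Lemma 3.

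**Step 3: Choice of $\mathcal U$.** The function $\xi\mapsto\|\sum_v\xi_vw_v\|_1$ is a norm on $W$. Indeed, if it vanishes at $\xi\in W$, then $\xi$ is orthogonal to both $\Omega_V$ and $\mathbf 1$, and hence to $W$.

We can therefore choose $\kappa>0$ and a closed neighborhood $\mathcal U$ of $\mu$ such that every list with profile in $\mathcal U$ satisfies

$$\|a^v-a^{v'}\|_1\ge\kappa\quad(v\ne v'\text{ in }V),\qquad\Big\|\sum_{v\in V}\xi_va^v\Big\|_1\ge\kappa\|\xi\|_2\quad(\xi\in W).\tag{2}$$

Put $\eta=\kappa/(4\ell)$ and $A_V=(a^v)_{v\in V}$. The group $G$ acts on such tuples by permuting their entries. The distance between two tuples is the largest $\ell_1$-distance between corresponding entries. After shrinking $\mathcal U$, the following holds for all $m$ and all robust lists $A,A'$ in $\Delta_m$:

$$\mu_A,\mu_{A'}\in\mathcal U,\ \ Q_A=Q_{A'}\quad\Longrightarrow\quad\|A'_V-\pi A_V\|\le\eta\ \text{ for some }\pi\in G.\tag{3}$$

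To prove this, suppose that there is a sequence of violating pairs whose profiles tend to $\mu$. Along a subsequence, the profiles of the $2\ell$-tuples $(A,A')$ converge. Let $(g,g')$ be the coordinate functions of the limit measure. Each of $g$ and $g'$ has profile $\mu$. Their convex hulls coincide, because the norms of linear combinations converge uniformly over bounded coefficients.

Thus $g_V$ and $g'_V$ list the same vertices, and $g'_V=\pi g_V$ for some permutation $\pi$. Both tuples have the profile of $w_V$, so $\pi\in G$. Then $\|A'_V-\pi A_V\|\to0$ along the subsequence, a contradiction.

**Step 4: Construction of $M$.** Fix $m$, and define the compact $G$-space

$$X=\{(Q_A,\pi A_V):A\text{ robust in }\Delta_m,\ \mu_A\in\mathcal U,\ \pi\in G\}.$$

If $(Q,B)\in X$, call $B$ a *frame* of $Q$. Every frame satisfies (2). Call two frames of the same polytope *equivalent* if their distance is at most $\eta$. By (3), every frame of $Q$ is equivalent to a $G$-translate of any other frame of $Q$.

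The relation is transitive. If $B\sim B'\sim B''$, choose $\pi\in G$ with $B''\sim\pi B$. Then $\|B-\pi B\|\le3\eta<\kappa$, so $\pi$ is the identity by (2). The relation is also closed and $G$-invariant. Its quotient is therefore a compact Hausdorff $G$-space, and the action is free by (2).

Lemma 3 now gives a continuous equivariant map $E$ from $X$ to the unit sphere of $W\oplus W$ that is constant on equivalence classes. Write $E=(\xi,\xi')$ and $E_v=(\xi_v,\xi'_v)\in\mathbb R^2$. Call a matrix $M\in\mathbb R^{2\times m}$ *good for $Q$* if

$$\sum_{v\in V}\langle E_v(Q,B),Mb^v\rangle>0\qquad\text{for every frame }B=(b^v)\text{ of }Q.\tag{4}$$

Since $\sum_vE_v=0$, a good matrix is not constant on $Q$ if $Q$ has a frame.

Every $Q$ has a good matrix. This is vacuous if $Q$ has no frame. Otherwise, fix a frame $B$, and let the rows of $M$ be the sign vectors of $\sum_v\xi_vb^v$ and $\sum_v\xi'_vb^v$. By (2), the sum in (4) is at least $\kappa$ at $B$. Passing to an equivalent frame changes it by at most $2\ell\eta=\kappa/2$, and applying an element of $G$ leaves it unchanged. Hence $M$ is good.

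For fixed $Q$, the good matrices form a convex set. For fixed $M$, the polytopes for which it is good form an open set, because $X$ is compact. A partition of unity on $\mathcal Q_m$ therefore gives a continuous choice of good matrices. ∎

*Proof of Proposition 1.* Cover $\mathcal M$ by finitely many neighborhoods from Lemma 4, and let $C$ be twice their number. Stack the corresponding matrices together with the $k$ indicator rows of the blocks. If a robust list is not balanced, some block row is non-constant on it. If it is balanced, its profile lies in $\mathcal M$, and Lemma 4 applies. ∎

### 5.3 Revealing the Convex Hull

Call a map $\Phi:\Delta_n\to\mathbb R^d$ *layered* if

$$\Phi(\alpha)=\Big(z,\ \sum_i\alpha_i\varphi_i(z)\Big),\qquad z=\sum_i\alpha_iu_i,\tag{5}$$

where $u_i\in\mathbb R^{d_1}$, the maps $\varphi_i:\mathbb R^{d_1}\to\mathbb R^{d_2}$ are continuous, and $d_1+d_2=d$. Call $\Phi$ *hard* if there is no robust list on whose entries it is constant.

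**Lemma 5.** *For some $d_0$, there is a hard layered map with $d=d_0$ and $n=(d_0+1)f+1$.*

*Proof.* Apply Proposition 1 with $k=f(C+1)+1$. We obtain a separator of width $c=k+C$, with $m=f(c+1)+1$.

For $\zeta\in[0,1]^m$, let $\sigma_\zeta(Q)=\max_{a\in Q}\langle\zeta,a\rangle$. These continuous functions separate the points of $\mathcal Q_m$. By compactness, a sufficiently close uniform approximation of a separator is again a separator. By the Stone–Weierstrass theorem, we may thus assume that

$$M(Q)=\widetilde M\big(\sigma_{\zeta_1}(Q),\dots,\sigma_{\zeta_K}(Q)\big),$$

where $K\ge1$ and $\widetilde M$ has polynomial entries.

Take $m$ *main* agents, and for each $t\in[K]$ a group of $f$ *helpers*. Use coordinates $0,\dots,K$ in $\mathbb R^{K+1}$. Give main agent $s$ the vector $\hat u_s=(1,\zeta_{1,s},\dots,\zeta_{K,s})$, and give each helper $i$ in group $t$ the unit vector $\hat u_i=e_t$.

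The points $u_i=\hat u_i/\|\hat u_i\|_1$ lie in the hyperplane of coordinate sum 1, which we identify with $\mathbb R^K$. Put $\varphi_i=0$ for the helpers. For a main agent $s$, put

$$\varphi_s(z)=\frac{\text{column }s\text{ of }\widetilde M(z_1/\bar z,\dots,z_K/\bar z)}{\|\hat u_s\|_1},\qquad\bar z=\max\Big\{z_0,\frac1{K+1}\Big\}.$$

The dimension is $d_0=K+c$, and the number of agents is $m+fK=(d_0+1)f+1$.

Suppose that all entries of a robust list $(\alpha^j)$ give the same $z$. Define $b^j\in\mathbb R^m$ by $b^j_s=\alpha^j_s/\|\hat u_s\|_1$. Then

$$z_0=\sum_sb^j_s,\qquad z_t=\langle\zeta_t,b^j\rangle+\big(\text{weight of group }t\text{ in }\alpha^j\big).$$

Group $t$ has only $f$ members, so some entry gives it no weight. Consequently,

$$z_t=\max_j\langle\zeta_t,b^j\rangle.\tag{6}$$

In particular $z_t\le z_0$. Hence $z_0\ge1/(K+1)$ and $\bar z=z_0$.

The vectors $a^j=b^j/z_0$ form a robust list $A$ in $\Delta_m$, and (6) says that $z_t/z_0=\sigma_{\zeta_t}(Q_A)$. The second component of $\Phi(\alpha^j)$ is therefore $z_0M(Q_A)a^j$. These vectors are not all equal, since $M$ is a separator. ∎

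**Lemma 6.** *A hard layered map exists for all $n$ and $d$ in the range of Theorem 1.*

*Proof.* Two hard layered maps with parameters $(n,d)$ and $(n',d')$ give one with parameters $(n+n',d+d'+1)$. Assign the two sets of agents the points $(u_i,0,1)$ and $(0,u'_i,0)$, respectively. At $(z,z',t)$, use the functions

$$\Big(\varphi_i\big(z/\max\{t,\tfrac12\}\big),\,0\Big)\qquad\text{and}\qquad\Big(0,\,\varphi'_i\big(z'/\max\{1-t,\tfrac12\}\big)\Big).$$

Suppose that the new map is constant on a robust list. Then one of the two sets has the same total weight, at least $\frac12$, in every entry. Restricting to that set and normalizing gives a robust list on which the corresponding original map is constant. This is a contradiction.

The map with parameters $(f,0)$ is hard, since $f$ agents admit no robust list. Combine $J=\lfloor(d+1)/(d_0+1)\rfloor$ copies of the map in Lemma 5 with $d+1-J(d_0+1)$ copies of this trivial map. The result has dimension $d$ and $(d+1)f+J$ agents. Deleting agents preserves hardness. ∎

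### 5.4 The Cost Functions

Take a hard layered map from Lemma 6. By compactness, uniform approximation preserves hardness, so we may assume that each $\varphi_i$ is smooth and compactly supported. There is then a $\delta>0$ such that every robust list has two entries whose images are at distance at least $\delta$.

Write $x=(z,y)$. Let $\chi(y)$ be smooth, compactly supported, and equal to 1 near the origin. Put $\psi_i(x)=\chi(y)\langle y,\varphi_i(z)\rangle$. Choose $R>\max_i\|u_i\|$ so that the open ball of radius $R$ contains the supports of all the $\psi_i$. Define

$$h_i(x)=\rho(x)-\langle u_i,z\rangle-\varepsilon\psi_i(x),\qquad\rho(x)=\begin{cases}\frac12\|x\|^2,&\|x\|\le R,\\ R\|x\|-\frac12R^2,&\|x\|>R.\end{cases}$$

For small $\varepsilon>0$, the Hessian of $h_i$ is positive definite in the open ball. Off the support of $\psi_i$, the function is $\rho$ plus a linear term. Thus $h_i$ is convex. It tends to infinity with $\|x\|$, and its gradient is bounded and Lipschitz. Hence it is admissible.

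Let $(z,y)$ minimize $h_\alpha$. It lies in the open ball, because elsewhere the gradient has norm at least $R-\max_i\|u_i\|$. Setting the gradient to zero gives

$$z=\sum_i\alpha_iu_i+O(\varepsilon),\qquad y=O(\varepsilon),$$

uniformly in $\alpha$. For small $\varepsilon$ we therefore have $\chi=1$ near $y$, and the equation for $y$ becomes $y=\varepsilon\sum_i\alpha_i\varphi_i(z)$. It follows that

$$(z,y/\varepsilon)=\Phi(\alpha)+O(\varepsilon).$$

Choose $\varepsilon$ so that this error is below $\delta/2$. Then the functions of a robust list never have a common minimizer. By Lemma 1, length $\Lambda(f)-1$ is not achievable, and neither is any smaller length. This proves Theorem 1. ∎

## 6. CORRECTNESS OF THEOREM 2

We use two standard facts about Borel equivariant cohomology with coefficients in $\mathbb F_p$ [4, 16]. Let $G$ be an elementary abelian $p$-group, and let $X$ be a $G$-complex.

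- A real representation $U$ has an Euler class $e(U)\in H^{\dim U}(BG)$. It is multiplicative under direct sums and compatible with restriction to subgroups. It is nonzero if $G$ fixes no nonzero vector of $U$. If $X$ has an equivariant map to $U\setminus\{0\}$, then $e(U)$ maps to zero in $H_G^*(X)$.
- If $X$ is $(j-1)$-connected, then $H^j(BG)\to H^j_G(X)$ is injective.

Write $W_G$ for the representation on the real functions on $G$ with sum zero.

**Lemma 7.** *Under the hypotheses of Theorem 2, let $n=(d+1)f+1$. Every continuous map $\Phi:\Delta_n\to\mathbb R^d$ is constant on some robust list of length $p^{a+b}$.*

*Proof.* Put

$$w=\frac{p^b-1}k,\qquad N_1=(p^a-1)(d+1),\qquad N_2=p^ak(d+1),$$

so that $n=N_1+N_2+1$. Let $G_1=(\mathbb Z/p)^a$, $G_2=(\mathbb Z/p)^b$ and $G=G_1\times G_2$. Let $Y$ be the set of probability vectors on $G_2$ with at most $w$ nonzero entries. It is the $(w-1)$-skeleton of a simplex, and is $(w-2)$-connected.

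Consider the joins $X_1=G_1^{*(N_1+1)}$ and $X_2=Y^{*(N_2+1)}$. They are $(N_1-1)$-connected and at least $(wN_2-1)$-connected, respectively. A point of $X_i$ is a division of $[0,1]$ by $N_i$ cuts, with a label on each interval of positive length. The labels lie in $G_1$ for $X_1$ and in $Y$ for $X_2$. The groups act by translating the labels.

Superimpose a point of $X_1$ and a point of $X_2$. This gives $n$ consecutive intervals with lengths $t_i\ge0$, and labels $(g_i,y_i)$ where $t_i>0$. For $(g,h)\in G$, define $v^{g,h}\in\mathbb R^n_{\ge0}$ by

$$v^{g,h}_i=\begin{cases}t_i\,y_i(h),&t_i>0\text{ and }g_i=g,\\0,&\text{otherwise.}\end{cases}$$

These vectors depend continuously and equivariantly on the point of $X_1\times X_2$.

Each agent occurs in the supports of at most $w$ vectors, all with the same $g$. Meeting the $p^b=kw+1$ supports with a given $g$ therefore takes at least $k+1$ agents. Meeting all the supports takes at least $p^a(k+1)=f+1$ agents.

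Define the continuous map $T(v)=\|v\|_1\big(1,\Phi(v/\|v\|_1)\big)$, with $T(0)=0$. If the values $T(v^{g,h})$ all coincide at some point, then the vectors $v^{g,h}$ have equal positive mass. Normalizing them gives the required list.

Otherwise, subtracting the mean of these values gives an equivariant map $X_1\times X_2\to W_G^{\oplus(d+1)}\setminus\{0\}$. The class $e(W_G)^{d+1}$ then maps to zero in

$$H^*_G(X_1\times X_2)=H^*_{G_1}(X_1)\otimes H^*_{G_2}(X_2).$$

However, $W_G=W_{G_1}\oplus(\mathbb R^{G_1}\otimes W_{G_2})$, and the second summand restricts on $G_2$ to $p^a$ copies of $W_{G_2}$. The component of $e(W_G)^{d+1}$ in bidegree $(N_1,wN_2)$ is therefore, up to sign,

$$e(W_{G_1})^{d+1}\otimes e(W_{G_2})^{p^a(d+1)}.$$

Both factors are nonzero, and their images remain nonzero by the connectivity of $X_1$ and $X_2$. This is a contradiction. ∎

To prove Theorem 2, use only the first $(d+1)f+1$ agents. For $\delta>0$, let $\Phi_\delta(\alpha)$ be the unique minimizer of $h_\alpha(x)+\delta\|x\|^2$.

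Every admissible function tends to infinity with $\|x\|$. Hence, outside some ball, $h_i(x)>h_i(0)$ for all $i$. All values of all the maps $\Phi_\delta$ lie in this ball. Uniqueness of the minimizer then shows that each $\Phi_\delta$ is continuous.

Lemma 7 gives a robust list on which $\Phi_\delta$ has a constant value $x_\delta$. Let $\delta\to0$ along a sequence for which the lists and the points $x_\delta$ converge. The limit list is robust, and the limit point minimizes each of its functions. Lemma 1 completes the proof. ∎

## 7. DISCUSSION AND FUTURE WORK

Lemmas 6 and 7 also give a result about continuous maps from a simplex with $(r-1)(d+1)+1$ vertices to $\mathbb R^d$. When $r$ disjoint faces with a common image point need not exist, one can ask instead for faces with a common image point such that no $r-1$ vertices meet them all. In high dimension, some maps require at least $\Lambda(r-1)$ such faces. That many always suffice when $\Lambda(r-1)$ is a prime power.

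### Open Problems

*Remaining values of $f$.* We do not determine $\ell^*(f)$ when $\Lambda(f)$ is not a prime power. The first such case is $f=19$, where our results give $39\le\ell^*(19)\le125$. We also do not know whether $\ell^*(f)/f$ is bounded.

*Small dimensions.* The threshold $d_0$ comes from compactness arguments and is not explicit. The optimal length in a fixed small dimension is not addressed here.

*Iterative algorithms.* The lower bound applies to all deterministic algorithms. The matching algorithm broadcasts entire cost functions, and it does not guarantee that many weights are large. It remains open what length is achievable with the small local state and the weight guarantees of [15].

## 8. REFERENCES

[1] S. Avvakumov, R. Karasev, and A. Skopenkov. Stronger counterexamples to the topological Tverberg conjecture. arXiv:1908.08731.

[2] I. Bárány, S. B. Shlosman, and A. Szűcs. On a topological generalization of a theorem of Tverberg. *J. London Math. Soc.*, 23:158–164, 1981.

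[3] P. V. M. Blagojević, F. Frick, and G. M. Ziegler. Barycenters of polytope skeleta and counterexamples to the topological Tverberg conjecture, via constraints. *J. Eur. Math. Soc.*, 21(7):2107–2116, 2019.

[4] P. V. M. Blagojević and G. M. Ziegler. Beyond the Borsuk–Ulam theorem: The topological Tverberg story. In *A Journey Through Discrete Mathematics*, pages 273–341. Springer, 2017.

[5] J. Cahill, J. W. Iverson, D. G. Mixon, and D. Packer. Group-invariant max filtering. arXiv:2205.14039.

[6] R. N. Karasev. A topological central point theorem. arXiv:1011.1802.

[7] K. Kuwaranancharoen, L. Xin, and S. Sundaram. Scalable distributed optimization of multi-dimensional functions despite Byzantine adversaries. arXiv:2403.06502.

[8] L. Lamport, R. Shostak, and M. Pease. The Byzantine generals problem. *ACM Trans. Program. Lang. Syst.*, 4(3):382–401, 1982.

[9] L. Lovász and M. D. Plummer. *Matching Theory*. North-Holland, 1986.

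[10] I. Mabillard and U. Wagner. Eliminating higher-multiplicity intersections, I. A Whitney trick for Tverberg-type problems. arXiv:1508.02349.

[11] M. Özaydin. Equivariant maps for the symmetric group. Manuscript, 1987.

[12] P. Schnider and P. Soberón. Combinatorial depth measures for hyperplane arrangements. arXiv:2302.07768.

[13] P. Soberón. Tverberg cores and Kalai's cascade conjecture. arXiv:2605.21305.

[14] L. Su and N. H. Vaidya. Byzantine multi-agent optimization: Part I. arXiv:1506.04681.

[15] L. Su and N. H. Vaidya. Fault-tolerant multi-agent optimization: Optimal iterative distributed algorithms. In *Proceedings of ACM PODC*, 2016.

[16] T. tom Dieck. *Transformation Groups*. De Gruyter, 1987.

[17] H. Tverberg. A generalization of Radon's theorem. *J. London Math. Soc.*, 41:123–128, 1966.

[18] N. H. Vaidya and V. K. Garg. Byzantine vector consensus in complete graphs. In *Proceedings of ACM PODC*, pages 65–73, 2013.

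[19] J. Zhu, Y. Lin, A. Velasquez, and J. Liu. Resilient distributed optimization. arXiv:2209.13095.

## APPENDIX

## A. PROOF OF LEMMA 2

If $r$ is a prime power, the claim is $|V|\ge r$, which is immediate. Assume that $r$ is not a prime power. We may also assume that $|V|<2r$.

Let $\Gamma$ be the graph on $V$ in which two points are adjacent if some member of $\mathcal H$ contains both. A matching with $\nu$ edges gives a cover by at most $|V|-\nu$ members. Hence $\Gamma$ has no perfect matching.

Let $D$ be the set of points missed by some maximum matching. The Gallai–Edmonds theorem [9, Theorem 3.2.1] states the following.

- Deleting any one point from a component of $\Gamma[D]$ leaves a graph with a perfect matching.
- Every maximum matching matches all but one point of each component within that component. It matches the neighbors of $D$ outside $D$ into distinct components.

The set $D$ is non-empty and $P$-invariant, so it contains an orbit $O$. Every point lies in a member of $\mathcal H$, and that member meets $O$. Thus every point of $B=V\setminus D$ has a neighbor in $D$, and every component of $\Gamma[D]$ meets $O$. It follows that $P$ permutes the components transitively. There are $p^a$ of them for some $a\ge0$, all of the same odd size $s$.

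A maximum matching misses $p^a-|B|$ points. Therefore

$$r\le\frac{|V|+p^a-|B|}2=\frac{p^a(s+1)}2.$$

No component can be covered by $(s-1)/2$ members. Otherwise, by symmetry, every component could be. Using these covers on the components not matched to $B$, and the matching edges elsewhere, would cover $V$ by at most $|V|/2<r$ members.

No member meets two components, so $r\ge p^a(s+1)/2$. We conclude that

$$r=p^a\cdot\frac{s+1}2.$$

Since $r$ is not a prime power, $s\ge3$.

We claim that $p\mid s$. If not, the stabilizer of a component $K$, being a $p$-group, fixes some $v\in K$. The orbit $Pv$ then meets $K$ only in $v$. A member that meets $K$ must meet $Pv\subseteq D$, and it meets no other component. Hence it contains $v$. A perfect matching of $K\setminus\{v\}$ now gives a cover of $K$ by $(s-1)/2$ members, which we have excluded.

Thus $p^a\mid r$ and $2r/p^a=s+1\equiv1\pmod p$, so $p^a\le q$. Finally,

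$$|V|\ge p^as=2r-p^a\ge\Lambda(f).\qquad∎$$

## B. PROOF OF LEMMA 3

Let $S$ be the unit sphere of $W\oplus W$. If $G$ is trivial, a constant map suffices. Otherwise we follow the method of [1].

### An equivariant self-map of degree zero

For each prime $p$ dividing $|G|$, choose a unit vector $\xi_p\in W$ whose stabilizer $H_p$ contains a Sylow $p$-subgroup. The indices $[G:H_p]$ have greatest common divisor 1. Every point of the circle $(\xi_p\cos t,\xi_p\sin t)$ has stabilizer $H_p$, which also fixes the tangent to the circle.

We can therefore choose finitely many points $x_i$ on these circles, lying in distinct orbits, and signs $\epsilon_i$, such that

$$1+\sum_i\epsilon_i|Gx_i|=0.$$

Choose a small $\tau>0$ so that the closed caps of radius $2\tau$ about the points of these orbits are disjoint. Define $\Psi:S\to S$ to be the identity outside the caps. In the cap about $x_i$, use polar coordinates $(t,e)$, where $t$ is the distance from $x_i$ and $e$ is a unit tangent vector. Set

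$$\Psi(t,e)=\begin{cases}\big(2(t-\tau),\,e\big),&\tau\le t\le2\tau,\\\big(\pi(1-t/\tau),\,R_ie\big),&0\le t\le\tau.\end{cases}$$

Here $R_i$ is either the identity or the reflection that reverses the tangent to the circle. Both choices commute with the stabilizer of $x_i$, so the definition extends equivariantly to the other caps.

If $\Psi$ were constant on each inner cap, it would be homotopic to the identity. Instead, each inner cap covers $S$ once and adds $\pm1$ to the degree. The sign is the same throughout an orbit, and the two choices of $R_i$ give opposite signs. Choose $R_i$ so that the sign is $\epsilon_i$. Then $\Psi$ has degree zero, and it is null-homotopic by Hopf's theorem.

### Maps from free spaces

We construct equivariant maps from the joins $G^{*N}$ to $S$ by induction on $N$. The case $N=1$ is immediate. Given such a map $E$ on $G^{*N}$, the composition $\Psi\circ E$ is equivariant and null-homotopic. It extends over the cone $G^{*N}*\{1\}$, and then equivariantly over $G^{*N}*G$.

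Finally, let $X$ be a compact Hausdorff space with a free $G$-action. By compactness, there are continuous functions $\lambda_1,\dots,\lambda_N\ge0$ on $X$ such that each is positive on at most one point of any orbit, and every orbit contains a point where one of them is positive. Send $x$ to the point of $G^{*N}$ that gives the element $g$ of the $i$-th factor a weight proportional to $\lambda_i(g^{-1}x)$. This map is continuous and equivariant. Composing it with the map $G^{*N}\to S$ proves the lemma. ∎
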